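# Regression with Unknown Noise Levels Costs Two Labels per Input: An Algorithm and Analysis for Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise in a label often varies from one input to another, and its level is rarely known. A common remedy is to label each input several times and to weight the inputs by their estimated precision. The accuracy lost by estimating these weights is understood asymptotically in fixed dimension, but the finite-sample bounds for general designs deteriorate as inputs are added. In this work, we determine the loss exactly for Gaussian noise, whenever the number of labels per input exceeds an absolute constant. We give an unbiased estimator that consists of two weighted least-squares fits. At every test point, it is at least as accurate as an oracle that knows all noise levels and has two fewer labels per input. This holds for every design, dimension and set of noise levels, with no remainder term. No estimator has this guarantee with a number smaller than two. For every number $n\ge6$ of labels, we also show that a single fit loses at most $2+6/(n-3)$ labels per input. The two-label guarantee extends to Gaussian process regression with any kernel.

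## 1 Introduction

Regression labels often come from sensors, stochastic simulators or human annotators, and their quality depends on the input. A simulated queue is much noisier near saturation than under a light load. Annotators agree on easy examples and disagree on hard ones. When no model for the noise level is available, practitioners collect several labels per input and use their spread to decide how much to trust their average.

If the noise levels were known, weighting by inverse variance would give the best unbiased estimator. Estimated weights are harder to analyze, because every new input brings a new unknown variance. With a fixed number of labels per input, the weights never become accurate, and in a large dataset some are wrong by large factors. Classical theory handles this by fixing the dimension and letting the influence of each input vanish. That excludes high-dimensional models and datasets in which a few precise inputs dominate. For general designs, it has to our knowledge remained open whether a fixed number of labels per input gives even a bounded loss relative to known variances.

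In this paper, we show that the loss is bounded and find its exact value. Our contributions are the following:

- We give an estimator with no hyperparameters and prove that it loses at most two labels per input, for every design, once each input has at least $n_0$ labels. The constant $n_0$ is absolute (Theorem 5.1).
- We prove the matching lower bound for all estimators. The optimal ratio to the oracle's error is therefore exactly $n/(n-2)$ for $n\ge n_0$ labels per input (Theorem 5.2 and Corollary 5.3).
- We prove a sharp bound for ordinary inverse-variance weighting that holds from six labels on. It also covers the pooling of datasets with arbitrary design matrices (Proposition 4.1).

## 2 Related Work

**The Neyman–Scott problem:** Bartlett (1936) and Neyman and Scott (1948) study a scalar mean shared by many small samples with different variances. They propose the estimating equation behind our second fit, and the loss of two observations per sample appears in its asymptotic variance. Fuller and Rao (1978), Carroll and Cline (1988) and Chen and Shao (1993) derive limit laws for reweighted regression in fixed dimension. Guerre and Wang (2026) study the aggregation of many estimators with estimated weights. The constants $n/(n-2)$ and $(n-3)/(n-5)$ are thus classical as limits under regularity conditions. We show that they are upper bounds for every finite design.

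**Finite-sample bounds:** Graybill and Deal (1959) and Norwood and Hinkelmann (1977) determine when a weighted mean improves on each individual sample mean. The closest work to ours is that of Kariya (1981) and Kurata and Kariya (1996). They bound the covariance of least squares with estimated weights by a multiple of the oracle covariance, for arbitrary designs. Their multiple is an expected Kantorovich ratio, which depends on the largest and smallest relative weights. It tends to infinity with the number of inputs, whereas ours does not depend on that number.

**Learning with heteroskedastic noise:** Chierichetti et al. (2014) and Compton and Valiant (2024) study mean estimation with one sample per variance. For spherical noise in dimension two or more, the latter nearly match the known-variance rate. Compton and Schramm (2026) study regression with one label per input. These works concern rates, while we use repeated labels and obtain the exact ratio.

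**Gaussian processes with replicates:** Stochastic kriging (Ankenman et al., 2010) inserts sample variances into a Gaussian process predictor. Binois et al. (2018) instead model the noise as a smooth function. Our guarantee holds for every kernel and assumes no relation between noise levels.

**Rank-one perturbations:** Our proofs change one weight at a time. This idea is standard in high-dimensional M-estimation (El Karoui et al., 2013) and in stochastic homogenization (Gloria and Otto, 2011). Here we need it for deterministic designs and unbounded weights.

## 3 Defining a linear model for repeatedly labelled inputs

Let $x_1,\dots,x_k$ be fixed vectors that span $\mathbb R^d$. Input $i$ has $n_i$ independent labels

$$Y_{ij}\sim\mathcal N(x_i^\top\theta,\sigma_i^2),\qquad j=1,\dots,n_i,$$

and different inputs are independent. The vector $\theta$ and the levels $\sigma_i>0$ are unknown and unrestricted. We write $\bar Y_i$ for the average label and $S_i=\sum_j(Y_{ij}-\bar Y_i)^2$. These are independent, and $S_i/\sigma_i^2\sim\chi^2_{n_i-1}$.

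**Oracle estimator:** Our baseline knows the noise levels and fits the averages by least squares with weights $n_i/\sigma_i^2$. It is the minimum-variance unbiased estimator, with covariance

$$V_{\rm or}=\Big(\sum_i \frac{n_i}{\sigma_i^2}x_ix_i^\top\Big)^{-1}.$$

The excess prediction error of an estimator $\hat\theta$ at a test input $u$ is $\mathbb E[(u^\top(\hat\theta-\theta))^2]$. When all $n_i$ equal $n$, we define the *price of unknown noise* as

$$\mathcal P(n)=\sup_{d,k,x_1,\dots,x_k}\ \inf_{\hat\theta}\ \sup_{\theta,\sigma,\,u\ne0}\ \frac{\mathbb E[(u^\top(\hat\theta-\theta))^2]}{u^\top V_{\rm or}u}.$$

The infimum is over all estimators, biased or not. We write $A\preceq B$ when $B-A$ is positive semi-definite.

## 4 Two-pass estimator

We first analyze a single weighted fit. We then explain how to recover the information that it wastes, and state the resulting algorithm.

### 4.1 The weighted loss

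The result for a single fit holds in a more general setting, where each noise level belongs to a whole dataset. Proofs of all results are in the appendix.

**Proposition 4.1.** *Let $Y_i\sim\mathcal N(X_i\theta,\sigma_i^2I_{n_i})$, $i=1,\dots,k$, be independent, with $\sum_iX_i^\top X_i$ invertible. Suppose that $m_i=n_i-\operatorname{rank}X_i\ge5$, and let $S_i=\min_t\|Y_i-X_it\|^2$. The minimizer $\hat\theta$ of*

$$t\mapsto\sum_i\frac{m_i-4}{S_i}\|Y_i-X_it\|^2$$

*is unbiased, and*

$$\operatorname{Var}(\hat\theta)\preceq\Big(\sum_i\frac{m_i-4}{m_i-2}\cdot\frac{X_i^\top X_i}{\sigma_i^2}\Big)^{-1}.$$

*For $d=1$ and datasets with identical designs and noise levels, the ratio of the two sides tends to one as $k\to\infty$.*

Each dataset thus keeps a fixed fraction of its information, whatever the other datasets are. For repeated labels we have $m_i=n_i-1$, so input $i$ counts as $n_i-2-6/(n_i-3)$ labels of known variance.

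### 4.2 The relationship of the second pass and the Neyman–Scott equation

An accidentally small $S_i$ gives input $i$ too much weight. The residual of that input can reveal the accident, but the loss above does not use it when choosing weights. The Bartlett–Neyman–Scott equation does:

$$\sum_i\frac{n_i(n_i-2)(\bar Y_i-x_i^\top t)}{S_i+n_i(\bar Y_i-x_i^\top t)^2}\,x_i=0.\tag{1}$$

This equation can have several roots, and we do not solve it. We take one scoring step from a weighted fit. At the true parameter, minus the expected Jacobian of (1) is $\sum_i(n_i-2)x_ix_i^\top/\sigma_i^2$. An unbiased estimate of this matrix is $\sum_iw_ix_ix_i^\top$, where $w_i=(n_i-2)(n_i-3)/S_i$. With this estimate, the step is itself a weighted fit to corrected labels.

### 4.3 The two-pass algorithm

> **Algorithm 1: Two-pass estimator**
>
> **Input:** $(x_i,n_i,\bar Y_i,S_i)$ for $i=1,\dots,k$.
>
> 1. $w_i\leftarrow(n_i-2)(n_i-3)/S_i$.
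> 2. $\hat\theta_1\leftarrow\arg\min_t\sum_iw_i(\bar Y_i-x_i^\top t)^2$.
> 3. $D_i\leftarrow\bar Y_i-x_i^\top\hat\theta_1$.
> 4. $Y_i^{\rm c}\leftarrow x_i^\top\hat\theta_1+\dfrac{n_i}{n_i-3}\cdot\dfrac{S_i}{S_i+n_iD_i^2}\,D_i$.
> 5. Return $\hat\theta_2=\arg\min_t\sum_iw_i(Y^{\rm c}_i-x_i^\top t)^2$.

Both fits use the same weights, so one matrix factorization suffices.

## 5 Price of unknown noise

We now compare the two-pass estimator with the oracle.

**Theorem 5.1.** *There is an absolute constant $n_0$ with the following property. In the model of Section 3, if every $n_i\ge n_0$, then $\hat\theta_2$ is unbiased and*

$$\operatorname{Var}(\hat\theta_2)\preceq\Big(\sum_i\frac{n_i-2}{\sigma_i^2}x_ix_i^\top\Big)^{-1}.$$

The bound becomes tight when all leverages vanish. The proof therefore cannot afford an error term that is merely small in the $n_i$. We show that the leading part of the variance lies below the bound by a multiple of a leverage-weighted sum $T$. We then bound every other term by $CT/\sqrt{\min_in_i}$, with the same $T$ and an absolute constant $C$.

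The next theorem shows that the number two is optimal. Its proof follows the familiar route of treating the variances as random (see Pfanzagl, 1990).

**Theorem 5.2.** *Let $n\ge2$ and $c>n-2$. Take $d=1$, $x_i=1$ and $n_i=n$. For all sufficiently large $k$, no estimator satisfies*

$$\mathbb E[(\hat\theta-\theta)^2]\le\Big(\sum_i c/\sigma_i^2\Big)^{-1}\quad\text{for all }\theta,\sigma_1,\dots,\sigma_k.$$

The three results together give the price of unknown noise.

**Corollary 5.3.** *For all $n\ge n_0$,*

$$\mathcal P(n)=\frac n{n-2}.$$

*For all $n\ge6$, we have $\frac n{n-2}\le\mathcal P(n)\le\frac{n-3}{n-5}$. Moreover, $\mathcal P(2)=\infty$.*

Because Theorem 5.1 does not involve the dimension, it extends to kernels. Let $f$ be a centered Gaussian process with a known covariance kernel. At each fixed point $z_i$ we observe $n_i$ labels $f(z_i)+\mathcal N(0,\sigma_i^2)$, with independent noise. In Algorithm 1, replace both fits by the posterior mean that assigns noise variance $1/w_i$ to the $i$-th averaged or corrected label. Call the output $\hat f$.

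**Corollary 5.4.** *If every $n_i\ge n_0$, then for every point $z$, the error $\mathbb E[(\hat f(z)-f(z))^2]$ is at most the posterior variance of $f(z)$ given known noise levels and $n_i-2$ labels at each $z_i$.*

## 6 Conclusion

We studied regression in which every input has its own unknown noise level and several labels. Above an absolute number of labels, the worst-case cost of not knowing the noise is exactly two labels per input. High dimension, influential inputs and very unequal noise levels add nothing to the cost already present in the scalar Neyman–Scott problem. Two weighted least-squares fits attain this optimum.

**Limitations:**

1. We have not computed $n_0$, and our proof would give a large value. For $6\le n<n_0$, we locate the cost only between $2$ and $2+6/(n-3)$ labels.
2. We do not decide whether $\mathcal P(n)$ is finite for $n=3,4,5$.
3. The results concern mean squared error under Gaussian noise, with inputs and label counts fixed in advance.

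## A Proofs and derivations

We use three standard inequalities.

- **Gaussian Poincaré inequality.** For a smooth function $F$ of a standard Gaussian vector, $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$.
- **Hypercontractivity** (Janson, 1997, Chapter 5). A polynomial $P$ of degree at most $r$ in Gaussian variables satisfies $\|P\|_4\le3^{r/2}\|P\|_2$. By Hölder's inequality, $\|P\|_2\le3^r\|P\|_1$.
- **Van Trees inequality** (Gill and Levit, 1995). Consider a smooth location model with Fisher information $I$, and a smooth compactly supported prior with Fisher information $J$. Every estimator has Bayes squared error at least $1/(I+J)$.

### A.1 Proof of Proposition 4.1

**Lemma A.1.** *Let $Z$ have the Gamma distribution with shape $\nu+2$ and unit scale, where $\nu>0$. Let $h=1/(1+\lambda Z)$ with $\lambda\ge0$. Then*

$$(\mathbb E[Zh])^2\le(\nu+1)\,\mathbb E[(2Z-\nu)h^2].$$

*Proof.* Put $\beta=\nu+1$ and $\mu_j=\mathbb E h^j$. We have $Zh'=-h(1-h)$. The identity $\mathbb E[(Z-\nu-2)F(Z)]=\mathbb E[ZF'(Z)]$, applied to $h$ and $h^2$, gives

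$$\mathbb E[Zh]=\beta\mu_1+\mu_2,\qquad \mathbb E[Zh^2]=\nu\mu_2+2\mu_3.$$

Also $\mathbb E[1/Z]=1/\beta$, $\mathbb E[(Z-\beta)/Z]=0$ and $\mathbb E[(Z-\beta)^2/Z]=1$. Hence

$$0\le\mathbb E\big[Z^{-1}(Zh-\beta\mu_1-\mu_2(Z-\beta))^2\big]=\mathbb E[Zh^2]-\beta\mu_1^2-\mu_2^2.$$

Since $\beta\ge1$ and $\mu_1\mu_2\le\mu_3$,

$$(\beta\mu_1+\mu_2)^2\le\beta\,\mathbb E[Zh^2]+2\beta\mu_3=\beta\big(2\mathbb E[Zh^2]-\nu\mu_2\big).\qquad\square$$

Dividing $X_i$ and $Y_i$ by $\sigma_i$ leaves the estimator unchanged, so assume $\sigma_i=1$. In this subsection, put

$$\xi_i=\frac{m_i-4}{S_i},\qquad \kappa_i=\frac{m_i-4}{m_i-2}=\mathbb E\xi_i=\mathbb E\xi_i^2,\qquad G=\Big(\sum_i\xi_iX_i^\top X_i\Big)^{-1}.$$

Fix $u$ and let $v_i=X_iGu$. The vectors $X_i^\top Y_i$ are independent of the weights. Given the weights, $u^\top(\hat\theta-\theta)$ is therefore centered with variance $\sum_i\xi_i^2\|v_i\|^2$. The norm of $G$ is at most a design-dependent constant times $\max_iS_i$, so $G$ has all moments.

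Condition on all weights except $\xi_i$, and write $\mathbb E_i$ for the remaining expectation. Let $G^\circ$ be the value of $G$ at $\xi_i=1$, and let $K^\circ=X_iG^\circ X_i^\top$. Then $0\preceq K^\circ\preceq I$, and Woodbury's identity gives

$$v_i=(I+(\xi_i-1)K^\circ)^{-1}X_iG^\circ u.$$

Write $\xi_i=\nu/Z$, with $Z=S_i/2$ and $\nu=(m_i-4)/2$, so that $\kappa_i=\nu/(\nu+1)$. Take an orthonormal eigenbasis of $K^\circ$. A coordinate $v$ of $v_i$ with eigenvalue $\rho>0$ is a constant multiple of $Z/(1+\lambda Z)$, where $\lambda=(1-\rho)/(\rho\nu)$. Lemma A.1 gives

$$\mathbb E_i[(2\xi_i-\xi_i^2)v^2]\ge\kappa_i(\mathbb E_iv)^2.$$

If $\rho=0$, then $v$ is constant and equality holds.

Sum over coordinates, take expectations and apply Jensen's inequality. With $\bar g=\mathbb E[Gu]$, we get

$$\mathbb E[\xi_i^2\|v_i\|^2]\le2\mathbb E[\xi_i\|v_i\|^2]-\kappa_i\|X_i\bar g\|^2.$$

Now $\sum_i\xi_i\|v_i\|^2=u^\top Gu$. With $M_*=\sum_i\kappa_iX_i^\top X_i$, it follows that

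$$\operatorname{Var}(u^\top\hat\theta)\le2u^\top\bar g-\bar g^\top M_*\bar g\le u^\top M_*^{-1}u.$$

For identical datasets with $d=1$, the ratio of the variance to the bound is $\kappa_1\mathbb E[k\sum_i\xi_i^2/(\sum_i\xi_i)^2]$. The law of large numbers and Fatou's lemma show that its lower limit is at least one. $\square$

### A.2 Proof of Theorem 5.1

**Step 1: Decomposing the error.** Define the independent variables

$$\varepsilon_i=\sqrt{n_i}(\bar Y_i-x_i^\top\theta)/\sigma_i\sim\mathcal N(0,1),\qquad s_i=S_i/\sigma_i^2\sim\chi^2_{n_i-1}.$$

From now on, $x_i$ denotes the rescaled input $\sqrt{n_i}\,x_i/\sigma_i$. Put

$$\kappa_i=1-\frac2{n_i},\qquad \xi_i=\frac{\kappa_i(n_i-3)}{s_i},\qquad \psi_i(t)=\frac{(n_i-2)t}{s_i+t^2},\qquad \eta_i(t)=\psi_i(t)-\xi_it.$$

Then $\mathbb E\xi_i=\kappa_i$. Let $G=(\sum_i\xi_ix_ix_i^\top)^{-1}$ and $M_*=\sum_i\kappa_ix_ix_i^\top$. The bound in the theorem is $M_*^{-1}$.

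Fix $u$, and define

$$v_i=x_i^\top Gu,\qquad K_{ij}=x_i^\top Gx_j,\qquad h_i=\xi_iK_{ii},\qquad \Xi=\operatorname{diag}(\xi_i).$$

The matrix $\Xi^{1/2}K\Xi^{1/2}$ is an orthogonal projection, and

$$K\Xi K=K,\qquad K\Xi v=v,\qquad 0\preceq K\preceq\Xi^{-1},\qquad 0\le h_i\le1.\tag{2}$$

The fitting errors and residuals of the first pass are

$$b_i=x_i^\top(\hat\theta_1-\theta)=\sum_jK_{ij}\xi_j\varepsilon_j,\qquad e_i=\varepsilon_i-b_i.$$

Given $s=(s_1,\dots,s_k)$, both are centered Gaussians. Their variances are $r_i=\sum_j\xi_j^2K_{ij}^2$ and $1-2h_i+r_i$, respectively.

Algorithm 1 gives $\hat\theta_2=\hat\theta_1+G\sum_ix_i\psi_i(e_i)$. Since $u^\top(\hat\theta_1-\theta)=\sum_i\xi_iv_ib_i$, we have $u^\top(\hat\theta_2-\theta)=A+B$, where

$$A=\sum_iv_i\psi_i(\varepsilon_i),\qquad B=\sum_iv_i\big(\eta_i(e_i)-\eta_i(\varepsilon_i)\big).$$

Both terms are odd in $\varepsilon$, so the estimator is unbiased. Put

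$$N=\min_in_i,\qquad T_i=\mathbb E[v_i^2K_{ii}],\qquad T=\sum_iT_i/n_i.$$

We will prove that, for absolute constants $c,C>0$ and all sufficiently large $N$,

$$\mathbb EA^2\le u^\top M_*^{-1}u-cT,\qquad \mathbb EB^2\le\frac{CT}N,\qquad |\mathbb E[AB]|\le\frac{CT}{\sqrt N}.\tag{3}$$

These three inequalities imply the theorem.

To track constants, define

$$\Lambda_i=\frac{s_i}{n_i}+\frac{n_i}{s_i}+\frac{|s_i-n_i|}{\sqrt{n_i}}.$$

For each positive integer $p$, we have $\mathbb E\Lambda_i^p\le C_p$ whenever $n_i\ge4p+2$. Also $(2\Lambda_i)^{-1}\le\xi_i\le\Lambda_i$ when $n_i\ge10$. We write $X\lesssim_iY$ for the pointwise bound $|X|\le C\Lambda_i^CY$. We write $X\lesssim_{ij}Y$ for the same bound with $\Lambda_i\Lambda_j$ in place of $\Lambda_i$.

Only finitely many absolute exponents occur, and we take $N$ large enough for all of them. For a fixed design, every function below is bounded by a design-dependent constant times an absolute power of $\sum_i(\Lambda_i+|\varepsilon_i|)$. Thus all expectations are finite, and integration by parts produces no boundary terms.

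**Step 2: Estimates for one input.** We have $\psi_i(t)=(n_i-2)\operatorname{Re}\,(t+\sqrt{-s_i})^{-1}$, so $|\eta_i'''|\le6n_i/s_i^2$. The function $\eta_i$ is odd, and $\eta_i'(0)=3\kappa_i/s_i$. This gives the first of the following bounds, and the second follows from the definition of $\xi_i$:

$$\eta_i^{(j)}(t)\lesssim_i\frac{(1+|t|)^{3-j}}{n_i}\quad(0\le j\le3),\qquad \xi_i-1\lesssim_in_i^{-1/2}.\tag{4}$$

Let $p_i=\mathbb E[\varepsilon_i\psi_i(\varepsilon_i)\mid s_i]$ and $q_i=\mathbb E[\psi_i(\varepsilon_i)^2\mid s_i]$. The ratio $\varepsilon_i^2/(s_i+\varepsilon_i^2)$ has mean $1/n_i$ and is independent of $s_i+\varepsilon_i^2\sim\chi^2_{n_i}$. Therefore $\mathbb Ep_i=\mathbb Eq_i=\kappa_i$.

Weighting the law of $s_i$ by $\xi_i/\kappa_i$ turns it into $\chi^2_{n_i-3}$. Under that law the same ratio has mean $1/(n_i-2)$. Hence $\mathbb E[\xi_ip_i]=\kappa_i$ as well.

It follows that these three functions of $s_i$ have mean zero:

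$$\ell_i=p_i-\xi_i=\mathbb E[\eta_i'(\varepsilon_i)\mid s_i],\qquad \omega_i=q_i-2\xi_i+\kappa_i,\qquad \phi_i=\xi_i(p_i-1).$$

Expanding $q_i$ gives $\omega_i=(\xi_i-1)^2-2/n_i+2\xi_i\ell_i+\mathbb E[\eta_i(\varepsilon_i)^2\mid s_i]$. By (4),

$$\ell_i\lesssim_i n_i^{-1},\qquad\omega_i\lesssim_in_i^{-1},\qquad p_i-1\lesssim_i n_i^{-1/2},\qquad\phi_i\lesssim_in_i^{-1/2}.\tag{5}$$

**Step 3: Removing the factors $\Lambda_i$.** The next lemma takes the place of a union bound over the weights.

**Lemma A.2.** *Let $F$ be a product of at most eight factors of the form $v_i$ or $K_{ij}$. Let $J$ be a set of at most four indices, and let $0\le t_j\le5$. For each $p$, and for $N$ large enough in terms of $p$,*

$$\mathbb E\Big[|F|\prod_{j\in J}\Lambda_j^p\Big]\le C_p\,\mathbb E\Big[|F|\prod_{j\in J}\xi_j^{t_j}\Big].$$

*Proof.* It suffices to treat one index $j$, conditionally on all other variables, and then repeat for each index in $J$. Let $G^\circ$ be the value of $G$ at $\xi_j=1$, and let $K^\circ=x_j^\top G^\circ x_j\in[0,1]$. Define $\gamma$ by

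$$1/\gamma=K^\circ+(1-K^\circ)/\xi_j.$$

Then $(2\Lambda_j)^{-1}\le\gamma\le\Lambda_j$. By the Sherman–Morrison formula,

$$G/\gamma=G^\circ/\gamma-(1-1/\xi_j)G^\circ x_jx_j^\top G^\circ,$$

which is affine in $s_j$. Thus $F=\gamma^qP(s_j)$ for some $q\le8$ and a polynomial $P$ of degree at most eight.

Cauchy–Schwarz gives $\mathbb E[\Lambda_j^p|F|]\le C_p\|P\|_2$. It also gives

$$\|P\|_1^2\le\mathbb E[\Lambda_j^{-13}|P|]\;\mathbb E[\Lambda_j^{13}|P|]\le C\,\mathbb E[\xi_j^{t_j}|F|]\,\|P\|_2.$$

Since $s_j$ is a sum of squared Gaussians, hypercontractivity gives $\|P\|_2\le3^{16}\|P\|_1$. Hence $\|P\|_2\le C\,\mathbb E[\xi_j^{t_j}|F|]$. $\square$

For each fixed $p$, the lemma has three consequences:

$$\sum_j\mathbb E\big[\Lambda_i^p\Lambda_j^p\,v_i^2K_{ij}^2(1+r_i^2+r_j^2)\big]\le C_pT_i,\tag{6}$$

$$\mathbb E\big[\Lambda_i^pv_i^2(K_{ii}+r_i+r_i^2)\big]\le C_pT_i,\tag{7}$$

$$T_i\le C\,\mathbb E[\xi_i^2v_i^2K_{ii}].\tag{8}$$

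For (6), take $l\in\{i,j\}$ and expand $r_l^2=\sum_{a,b}\xi_a^2\xi_b^2K_{la}^2K_{lb}^2$. In each term, the lemma replaces all factors $\Lambda$ and $\xi$ by $\xi_j\xi_l^2\xi_a\xi_b$. By (2), summing over $a,b$ leaves

$$C_p\,\mathbb E[\xi_jv_i^2K_{ij}^2h_l^2]\le C_p\,\mathbb E[\xi_jv_i^2K_{ij}^2].$$

The term without $r_l$ satisfies the same bound directly. Summing over $j$ gives $C_pT_i$.

Inequality (7) follows from (6), because $K_{ii}=\sum_j\xi_jK_{ij}^2$, $r_i=\sum_j\xi_j^2K_{ij}^2$ and $r_i^2\le r_i(1+r_i^2)$. Inequality (8) is a special case of the lemma.

**Step 4: Sums with centered coefficients.**

**Lemma A.3.** *Let each $\zeta_i$ be a function of $s_i$ with $\mathbb E\zeta_i=0$ and $\zeta_i\lesssim_in_i^{-1/2}$. Write $\zeta v=(\zeta_iv_i)_i$. Then*

$$\text{(a)}\quad|\mathbb E[\zeta_iv_i^2]|\le CT_i/n_i,\qquad\qquad\text{(b)}\quad\mathbb E[(\zeta v)^\top K(\zeta v)]\le CT.$$

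*Proof.* Replace $s_i$ by an independent copy, and mark the resulting quantities with a tilde. Since $\tilde\zeta_i$ is centered and independent of $s$, for a function $F(s)$ we have

$$\mathbb E[\zeta_iF]=\mathbb E[\tilde\zeta_i(\tilde F-F)].\tag{9}$$

Put $\Delta=\tilde\xi_i-\xi_i$ and $\rho=(1+\Delta K_{ii})^{-1}$. The Sherman–Morrison formula gives

$$\tilde K_{ij}=\rho K_{ij},\qquad \tilde v_j=v_j-\rho\Delta K_{ij}v_i,\qquad\tilde v_i=\rho v_i.$$

Since $1/\rho=1-h_i+h_i\tilde\xi_i/\xi_i$, we have $0<\rho\le1+\xi_i/\tilde\xi_i$. Also $\rho-1=-\rho\Delta K_{ii}$. Up to a factor $C(\Lambda_i\tilde\Lambda_i)^C$, the quantities $\rho$, $|\Delta|$ and $|\rho^2-1|$ are therefore bounded by $1$, $n_i^{-1/2}$ and $n_i^{-1/2}K_{ii}$. Powers of $\tilde\Lambda_i$ integrate out by independence.

Taking $F=v_i^2$ in (9) and using (7) proves (a).

For (b), let $y=K(\zeta v)$. By (2), the quantity to be bounded is

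$$Q=\sum_i\mathbb E[\zeta_iv_iy_i]=\sum_i\mathbb E[\xi_iy_i^2].$$

The update formulas give

$$\tilde v_i\tilde y_i-v_iy_i=(\rho^2-1)v_iy_i+\rho^2(\rho\tilde\zeta_i-\zeta_i)K_{ii}v_i^2-\rho^3\Delta v_i^2\sum_{j\ne i}K_{ij}^2\zeta_j.$$

Multiply by $\tilde\zeta_i$ and take expectations. By (7) and (6), the last two terms contribute at most $CT_i/n_i$. The first contributes at most

$$\tfrac12\mathbb E[\xi_iy_i^2]+\tfrac12\mathbb E\big[\xi_i^{-1}\tilde\zeta_i^2(\rho^2-1)^2v_i^2\big]\le\tfrac12\mathbb E[\xi_iy_i^2]+CT_i/n_i^2,$$

where we used $K_{ii}^2\le K_{ii}/\xi_i$. Summing (9) over $i$ gives $Q\le Q/2+CT$. $\square$

**Step 5: The leading term.** Given $s$, the summands of $A$ are independent and centered. Thus

$$\mathbb EA^2=\sum_i\mathbb E[(2\xi_i-\kappa_i)v_i^2]+\sum_i\mathbb E[\omega_iv_i^2].$$

Lemma A.3(a), applied to $\sqrt{n_i}\,\omega_i$, bounds the second sum by $CT/\sqrt N$. The first sum equals $\mathbb E[2u^\top Gu-u^\top GM_*Gu]$. Put $v_i^*=x_i^\top M_*^{-1}u$. Completing the square gives

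$$\mathbb EA^2\le u^\top M_*^{-1}u-W+CT/\sqrt N,\qquad W=\sum_i\kappa_i\mathbb E[(v_i-v_i^*)^2].\tag{10}$$

We now bound $W$ from below. Let $\partial_i=-s_i\,\partial/\partial s_i$ and $a_i=2/(n_i-3)$. Integration by parts against the chi-squared density gives

$$\mathbb E[(\xi_i-\kappa_i)F]=a_i\mathbb E[\xi_i\,\partial_iF].\tag{11}$$

Differentiating the inverse matrix $G$ gives

$$\partial_jv_i=-\xi_jK_{ij}v_j,\qquad\partial_jK_{ij}=-h_jK_{ij},\qquad\partial_je_i=-\xi_jK_{ij}e_j.\tag{12}$$

Since $M_*(Gu-M_*^{-1}u)=\sum_i(\kappa_i-\xi_i)v_ix_i$, equations (11) and (12) yield

$$W=\sum_i\mathbb E[(\kappa_i-\xi_i)v_i(v_i-v_i^*)]=\sum_ia_i\mathbb E\big[\xi_ih_i\big(v_i^2+v_i(v_i-v_i^*)\big)\big].$$

For the mixed term, use

$$a_i\xi_ih_i|v_i(v_i-v_i^*)|\le\kappa_i(v_i-v_i^*)^2+\frac{a_i^2\xi_i^2h_i^2v_i^2}{4\kappa_i}.$$

With (7) and (8), we obtain

$$2W\ge\sum_ia_i\mathbb E[\xi_i^2v_i^2K_{ii}]-CT/N\ge cT-CT/N.$$

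Together with (10), this proves the first inequality in (3).

**Step 6: The second moment of $B$.** Define

$$f_i=v_i\eta_i'(e_i),\qquad g_i=\eta_i'(e_i)-\eta_i'(\varepsilon_i),\qquad y=Kf.$$

Direct differentiation gives

$$\partial B/\partial\varepsilon_j=v_jg_j-\xi_jy_j.\tag{13}$$

By (4), $g_i\lesssim_i|b_i|(1+|\varepsilon_i|+|b_i|)/n_i$. Gaussian moment bounds then give $\mathbb E[g_i^2\mid s]\lesssim_i(r_i+r_i^2)/n_i^2$. By (7),

$$\sum_i\mathbb E[(1+\xi_i^{-1})v_i^2g_i^2]\le CT/N.\tag{14}$$

Next we show that

$$\mathbb E[f^\top Kf]\le CT/N.\tag{15}$$

Split $f_i=v_i\ell_i+v_i(\eta_i'(\varepsilon_i)-\ell_i)+v_ig_i$. As $K\succeq0$, it suffices to treat the three vectors separately.

- For the first, apply Lemma A.3(b) to $\sqrt N\,\ell_i$.
- The entries of the second are independent and centered given $s$. Only the diagonal of $K$ contributes, and (4) and (7) give the bound $C\sum_iT_i/n_i^2$.
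- For the third, use $K\preceq\Xi^{-1}$ and (14).

By (2), $f^\top Kf=\sum_j\xi_jy_j^2$. For (13) we need the same sum with $\xi_j^2$ in place of $\xi_j$. By (12),

$$\partial_jy_j=-h_jy_j+\tau_j,\qquad\tau_j=\sum_iK_{ij}\,\partial_jf_i.$$

Apply (11) to $F=\xi_jy_j^2$ and discard the nonpositive term containing $h_j$:

$$(1-a_j)\mathbb E[\xi_j^2y_j^2]\le\mathbb E[\xi_jy_j^2]+2a_j\mathbb E[\xi_j^2y_j\tau_j].$$

We have $2a_jy_j\tau_j\le y_j^2/4+4a_j^2\tau_j^2$. For $a_j\le1/4$, it follows that

$$\mathbb E[\xi_j^2y_j^2]\le2\mathbb E[\xi_jy_j^2]+8a_j^2\mathbb E[\xi_j^2\tau_j^2].\tag{16}$$

Using (12) once more,

$$\tau_j=K_{jj}v_j\dot\eta_j-\xi_j\sum_iK_{ij}^2z_{ij},\qquad z_{ij}=v_j\eta_i'(e_i)+v_i\eta_i''(e_i)e_j.$$

Here $\dot\eta_j$ comes from the explicit dependence of $\eta_j'$ on $s_j$:

$$\dot\eta_j=\frac{(n_j-2)s_j(s_j-3e_j^2)}{(s_j+e_j^2)^3}-\xi_j\lesssim_j1.$$

By Cauchy–Schwarz and (2),

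$$\Big(\sum_iK_{ij}^2z_{ij}\Big)^2\le\sum_i\frac{K_{ij}^2z_{ij}^2}{\xi_i\xi_j}.$$

By (4) and Gaussian moment bounds,

$$\mathbb E[z_{ij}^2\mid s]\lesssim_in_i^{-2}(v_i^2+v_j^2)(1+r_i^2+r_j^2).$$

Apply (7) to the term containing $\dot\eta_j$. Apply (6) to the double sum, once for $v_i^2$ and once for $v_j^2$. This gives

$$\sum_ja_j^2\mathbb E[\xi_j^2\tau_j^2]\le C\sum_jT_j/n_j^2\le CT/N.$$

With (15) and (16), we conclude that $\sum_j\mathbb E[\xi_j^2y_j^2]\le CT/N$. Finally, $\mathbb E[B\mid s]=0$. The Poincaré inequality given $s$, together with (13) and (14), proves the second inequality in (3).

**Step 7: The cross term.** Write $A=A_1+A_2$, where

$$A_1=\sum_jv_jp_j\varepsilon_j,\qquad A_2=\sum_jv_j\psi_j^\perp,\qquad\psi_j^\perp=\eta_j(\varepsilon_j)-\ell_j\varepsilon_j.$$

For $A_1$, use Gaussian integration by parts and (13). Substituting $\xi_jp_j=\xi_j+\phi_j$ and $K\Xi v=v$ gives

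$$\mathbb E[A_1B]=\sum_i\mathbb E[(p_i-1)v_i^2g_i]-\sum_i\mathbb E[\ell_iv_i^2]-\mathbb E[(\phi v)^\top Kf].$$

Each of the three terms is at most $CT/\sqrt N$ in absolute value.

- Given $s$, the centered Gaussians $e_i$ and $\varepsilon_i$ have variances that differ by $r_i-2h_i$. The heat equation gives $|\mathbb E[g_i\mid s]|\le\frac12\|\eta_i'''\|_\infty|r_i-2h_i|$. Now use (4), (5) and (7).
- For the second term, apply Lemma A.3(a) to $\sqrt{n_i}\,\ell_i$.
- For the third, use Cauchy–Schwarz for the form $K$, then Lemma A.3(b) and (15).

For $A_2$, we have

$$\mathbb E[A_2B]=\sum_{i,j}\mathbb E[v_iv_j\Gamma_{ij}],\qquad\Gamma_{ij}=\mathbb E\big[\psi_j^\perp\big(\eta_i(e_i)-\eta_i(\varepsilon_i)\big)\mid s\big].$$

Given $s$, the variable $\psi_j^\perp$ is orthogonal to $1$, $\varepsilon_j$ and $\varepsilon_j^2$. It satisfies $\psi_j^\perp\lesssim_j(1+|\varepsilon_j|)^3/n_j$.

If $i\ne j$, expand $\eta_i(e_i)-\eta_i(\varepsilon_i)$ to second order in $\varepsilon_j$, whose coefficient in $e_i$ is $-\xi_jK_{ij}$. Only the Taylor remainder contributes. By (4) and $|K_{ij}|\le(\xi_i\xi_j)^{-1/2}$,

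$$\Gamma_{ij}\lesssim_{ij}\frac{|K_{ij}|^3}{n_in_j}\lesssim_{ij}\frac{K_{ij}^2}{n_in_j}.$$

Since $2|v_iv_j|/(n_in_j)\le v_i^2/n_i^2+v_j^2/n_j^2$, inequality (6) bounds the total contribution of these terms by $CT/N$.

If $i=j$, use

$$\eta_i(e_i)-\eta_i(\varepsilon_i)+\eta_i'(\varepsilon_i)b_i\lesssim_i b_i^2(1+|\varepsilon_i|+|b_i|)/n_i$$

and $\mathbb E[b_i\mid s,\varepsilon_i]=h_i\varepsilon_i$. These give $\Gamma_{ii}\lesssim_i(h_i+r_i+r_i^2)/n_i^2$. By (7), the diagonal terms also contribute at most $CT/N$.

This proves the third inequality in (3), and with it the theorem. $\square$

### A.3 Proof of Theorem 5.2

Draw the precisions $\alpha_i=\sigma_i^{-2}$ independently, with density proportional to $\alpha^{-2}$ on $[1,L]$. For one input, let $e\in\mathbb R^n$ be the noise vector. Put $R=\|e\|^2$ and $\hat\alpha=\mathbb E[\alpha\mid R]$.

In the mixture model, the score for $\theta$ is $\hat\alpha\sum_je_j$. By spherical symmetry, the Fisher information of one input is

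$$I_L=\mathbb E[\hat\alpha^2R]=\mathbb E[\alpha\,\hat\alpha R].$$

Given $R$, the variable $\alpha R$ has density proportional to $z^{n/2-2}\exp(-z/2)$ on $[R,LR]$. Removing the upper truncation increases its mean, so

$$\hat\alpha R\le\varphi(R),\qquad\varphi(t)=\frac{\int_t^\infty z^{n/2-1}\exp(-z/2)\,dz}{\int_t^\infty z^{n/2-2}\exp(-z/2)\,dz}.$$

We have $\varphi(t)=O(1+t)$, and $\varphi(t)\to n-2$ as $t\downarrow0$. By dominated convergence, $\mathbb E\varphi(\chi_n^2/\alpha)\to n-2$ as $\alpha\to\infty$. Consequently,

$$\frac{I_L}{\mathbb E\alpha}\le\frac1{\log L}\int_1^L\mathbb E\varphi(\chi^2_n/\alpha)\,\frac{d\alpha}\alpha\longrightarrow n-2\qquad(L\to\infty).$$

Fix $L$ with $I_L<c\,\mathbb E\alpha$, and suppose that an estimator satisfies the stated bound. Apply the van Trees inequality with priors on $\theta$ whose Fisher information tends to zero. This gives

$$\frac1{I_L}\le\frac1c\,\mathbb E\Big[\frac k{\sum_i\alpha_i}\Big].$$

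By bounded convergence, the right side tends to $1/(c\,\mathbb E\alpha)<1/I_L$. This is a contradiction for all large $k$. $\square$

### A.4 Proof of Corollary 5.4

Represent the Gaussian vector $(f(z_1),\dots,f(z_k),f(z))$ as $(x_1^\top\theta,\dots,x_k^\top\theta,u^\top\theta)$, with $\theta\sim\mathcal N(0,I_d)$ and $d=k+1$.

Add the $d$ coordinate vectors as artificial inputs. Give each of them a label count $n'$, an average label of zero, and an independent sum of squares distributed as $n'\chi^2_{n'-1}$. The errors of these averages are the independent standard Gaussians $-\theta_l$. All errors and sums of squares thus have the joint law of Section 3, with noise variance $n'$ at the artificial inputs.

The estimation error of Algorithm 1 depends only on these errors and sums of squares. Theorem 5.1 therefore gives

$$\mathbb E[(u^\top(\hat\theta_2-\theta))^2]\le u^\top\Big(\frac{n'-2}{n'}I_d+\sum_{i=1}^k\frac{n_i-2}{\sigma_i^2}x_ix_i^\top\Big)^{-1}u.$$

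As $n'\to\infty$, the artificial weights tend to one and their corrected labels tend to zero, in probability. Hence $u^\top\hat\theta_2\to\hat f(z)$ in probability. The right side tends to the stated posterior variance, and Fatou's lemma completes the proof. $\square$
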